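\documentclass[letterpaper,onecolumn,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\convh}{convh}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Does the State Settle Inside the Tube?\\ The Role of Memory in Tube MPC for Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Configuration-constrained tube Model Predictive Control (MPC) for tracking steers an uncertain linear system into an invariant polytope. This paper asks whether the state then comes to rest if the unknown plant and disturbance are constant. For polytopes that are invariant with a positive margin, memoryless feedback can guarantee this for all systems if and only if the polytope is a simplex. Every other polytope admits a system for which each invariance-preserving memoryless law, continuous or not, has a cycle under some constant uncertainty. For symmetric problems and laws vanishing at the origin, the critical contraction factor is exactly the reciprocal of a projection constant. One step of memory removes the obstruction. Under a positive margin, compact convex constraints and a strongly convex target cost, a new rule for interpolating the vertex inputs yields exponential convergence for every constant reference and uncertainty. It uses neither identification nor a linear feedback gain. With an integrator, tracking is offset-free whenever the optimal invariant set of the augmented system uses the true reference.
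\end{abstract}

\section{Introduction}\label{sec:intro}
Tube MPC predicts sets that enclose all possible states of an uncertain system. In Configuration-Constrained Tube MPC (CCTMPC)~\cite{CC}, these sets are polytopes with one input assigned to each vertex, and the applied input is interpolated from the vertex inputs as in~\cite{GC}. The tracking scheme of Badalamenti et al.~\cite{Track} drives the tube to an optimal robust control invariant (RCI) polytope that depends on the reference. Its analysis concerns the tube and leaves the motion inside the limiting polytope unspecified. For this purpose the interpolation weights are immaterial. They are chosen to have minimum norm in~\cite{Track}, while later variants minimize the input effort~\cite{Eff,DC}.

Set convergence is the appropriate goal when the uncertainty keeps changing. In setpoint tracking, however, the uncertainty often stands for a fixed model error or load, and one expects the plant to reach a steady state. Classical results on offset-free MPC assume that it does~\cite{PR,MBM}. Convergence has been proved for additive disturbances~\cite{BFS}, for sufficiently small model mismatch~\cite{KR}, and for polytopic models that admit a robust linear controller with integral action~\cite{Pan}; see also~\cite{BA} for recent work on disturbance rejection. A main attraction of vertex control is that it needs no robust linear controller, which may indeed fail to exist~\cite{BM}. It is therefore natural to ask whether vertex control can make the state converge, and how the weights should be chosen to this end.

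\subsubsection*{Contribution}
We answer this question for polytopes that are RCI with a positive margin, assuming that the state is measured.

First, we determine when memoryless feedback suffices. It does so for all systems precisely when the polytope is a simplex (Theorem~\ref{thm:simplex}). For symmetric problems and laws vanishing at the origin, Theorem~\ref{thm:threshold} gives the worst-case threshold on the contraction factor. It is $3/4$ for the regular hexagon and of order $n^{-1/2}$ for the $n$-dimensional cube. We also exhibit a system with two states and one input on which the controller of~\cite{Track} enters a limit cycle although the plant is constant and no disturbance acts.

Second, we show that remembering the previous weights suffices for every such polytope and every system (Theorem~\ref{thm:anchor}). The new rule replaces the small interpolation problem of~\cite{Track} by a linear program and inherits its recursive feasibility (Theorem~\ref{thm:mpc}). Corollary~\ref{cor:offset} and Proposition~\ref{prop:exist} give conditions under which it achieves offset-free tracking for all constant plants in the uncertainty set.

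The closest result on the need for memory known to us is due to Shakouri, Heidema and van Waarde~\cite{SHW}. They show that every compact set of stabilizable linear systems is stabilized by some nonlinear dynamic feedback, but not always by a static one. Our obstruction is different. In the systems of Theorem~\ref{thm:threshold}, a static law does stabilize the origin, even under arbitrary switching, and what fails is convergence under constant loads. Our interpolation rule borrows from Blanchini and Miani~\cite{BMi} the idea of moving the center of a Minkowski functional. Their center is a steady state computed from the model. Ours is the previous state-input pair, which need not be a steady state and requires no knowledge of the true plant.

Section~\ref{sec:setting} states the problem. Section~\ref{sec:static} treats memoryless laws and Section~\ref{sec:memory} the new rule. Section~\ref{sec:example} works out examples, and Section~\ref{sec:concl} concludes.

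\textit{Notation}: We write $\I$ for the identity, $e_j$ for its columns, $\one$ for the vector of ones, $\norm{\cdot}$ for the Euclidean norm and $\B$ for its closed unit ball. Moreover, $\norm{z}_Q^2:=z^\top Qz$ and $\Sigma:=\{\lambda\in\R^v\mid\lambda\ge0,\ \one^\top\lambda=1\}$. The convex hull, affine hull and interior are denoted by $\convh$, $\aff$ and $\inte$. Sums of sets are Minkowski sums.

\section{Tube MPC for Tracking}\label{sec:setting}

\subsection{Uncertain linear systems}
We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad z_t=Cx_t+Du_t,
\end{equation}
with constraints $x_t\in\mathcal X\subseteq\R^n$ and $u_t\in\mathcal U$. The uncertainty $\theta_t:=(A_t,B_t,w_t)$ is never measured. It belongs to $\Theta:=\Delta\times\mathcal W$, where $\Delta$ is the convex hull of finitely many pairs $(A^i,B^i)$. Throughout, $\mathcal X$, $\mathcal U$ and $\mathcal W$ are compact and convex.

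A polytope $X=\convh\{a_1,\dots,a_v\}\subseteq\mathcal X$ is \emph{strictly RCI}, with margin $\delta>0$ and vertex inputs $b_1,\dots,b_v\in\mathcal U$, if
\begin{equation}\label{eq:strict}
Aa_j+Bb_j+w+\delta\B\subseteq X\qquad\text{for all $j$ and all }(A,B,w)\in\Theta .
\end{equation}
Without a margin, convergence of the state cannot be expected from any controller, as the system $x^+=-x$ shows.

\subsection{The tracking controller}
A template consists of matrices $F$, $E$ and $V_1,\dots,V_v$, where the rows $F_l$ of $F$ are nonzero, such that
\[
X(y):=\{x\mid Fx\le y\}=\convh\{V_1y,\dots,V_vy\}\qquad\text{whenever }Ey\le0;
\]
see~\cite{CC}. With $b=(b_1,\dots,b_v)$ and $d_l:=\max_{w\in\mathcal W}F_lw+\delta\norm{F_l}$, define the closed convex set
\[
\mathbb S:=\left\{(y,b,y^+)\ \middle|\
\begin{aligned}
&F(A^iV_jy+B^ib_j)+d\le y^+\quad\forall\, i,j,\\
&Ey\le0,\quad V_jy\in\mathcal X,\quad b_j\in\mathcal U\quad\forall\, j
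\end{aligned}\right\}.
\]
For a reference $r$, the optimal RCI set $X(y^{\rm o})$ and its vertex inputs $b^{\rm o}$ are obtained from
\begin{equation}\label{eq:target}
\mathcal C_{\rm o}(r):=\min_{y,b}\ \ell(y,b,r)\quad\text{s.t.}\quad(y,b,y)\in\mathbb S .
\end{equation}
At the state $x$, the controller of~\cite{Track} solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
\mathcal C^*(x,r):=\min\ &\ell(y^{\rm s},b^{\rm s},r)+\sum_{k=0}^{N-1}\norm{\begin{bmatrix}y^k-y^{\rm s}\\ b^k-b^{\rm s}\end{bmatrix}}_Q^2+\norm{\begin{bmatrix}y^N-y^{\rm s}\\ b^N-b^{\rm s}\end{bmatrix}}_P^2\\
\text{s.t. }\ &Fx\le y^0,\quad (y^k,b^k,y^{k+1})\in\mathbb S\quad(0\le k<N),\\
&(y^{\rm s},b^{\rm s},y^{\rm s})\in\mathbb S,\quad (y^N,b^N,\gamma y^N+(1-\gamma)y^{\rm s})\in\mathbb S
\end{aligned}
\end{equation}
over $(y^k,b^k)_{0\le k\le N}$ and $(y^{\rm s},b^{\rm s})$. Using the minimizer, it applies
\begin{equation}\label{eq:interp}
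u=\sum_{j=1}^v\lambda_jb^0_j,\qquad\text{where}\quad\lambda\in\Sigma,\quad\sum_{j=1}^v\lambda_jV_jy^0=x,
\end{equation}
and selects the weights $\lambda$ of least Euclidean norm. The formulation in~\cite{Track} has $\delta=0$. A positive $\delta$ amounts to applying that design to the disturbance set $\mathcal W+\delta\B$.

\begin{assumption}\label{ass}
We have $\delta>0$, $N\ge1$, $\gamma\in[0,1)$, $Q,P\succ0$ and $Q+\gamma^2P\preceq P$. For each $r$, the function $\ell(\cdot,\cdot,r)$ is finite and strongly convex.
\end{assumption}

\subsection{Settling}
A \emph{memoryless law} on $X$ is any map $\mu:X\to\mathcal U$ with $Ax+B\mu(x)+w\in X$ for all $x\in X$ and $(A,B,w)\in\Theta$. It need not be continuous or come from interpolation. For a fixed reference, the controller of~\cite{Track} is a memoryless law on its feasible region. A controller \emph{settles} if $x_t$ converges for every initial state in its domain and every constant $\theta_t=\theta\in\Theta$. A \emph{two-cycle} is a pair of distinct states that the closed loop exchanges for some constant $\theta$.

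\medskip\noindent
\textit{Problem Statement}: Decide $(i)$ when a strictly RCI polytope is guaranteed to carry a memoryless law that settles, and $(ii)$ whether the weights in~\eqref{eq:interp} can be chosen so that the tracking controller always settles.

\section{Limits of Memoryless Laws}\label{sec:static}

\subsection{A characterization of simplices}
Let $X\subseteq\R^n$ be an $n$-dimensional polytope with distinct vertices $a_1,\dots,a_v$, and put $G:=[a_1\ \cdots\ a_v]$. A \emph{barycentric rule} is a map $\lambda:X\to\Sigma$ with $G\lambda(x)=x$. It has a \emph{flip} if there are a segment $x(\tau)=p+\tau(q-p)$ with distinct $p,q\in X$, a vector $\zeta\in[0,1]^v$, and numbers $0\le\tau<\tau'\le1$ such that
\begin{equation}\label{eq:flip}
\zeta^\top\lambda(x(\tau))>\tau',\qquad\zeta^\top\lambda(x(\tau'))<\tau .
\end{equation}
In words, a plant that sends each vertex $a_j$ to $x(\zeta_j)$ throws two points of the segment past each other.

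\begin{lemma}\label{lem:flip}
If $X$ has a barycentric rule without flips, then $X$ is a simplex.
\end{lemma}
\noindent\textit{Proof}:
We may assume $n\ge2$. Let $\lambda$ be such a rule. Call the convex hull $Y$ of some vertices of $X$ \emph{self-contained} if, for all $x\in Y$, the weights $\lambda(x)$ are supported on the vertices of $Y$. Faces of self-contained polytopes are self-contained, and two self-contained polytopes that intersect share a vertex. For a nonconstant affine function $c$, let $X_c$ be the convex hull of the two faces of $X$ on which $c$ is minimal and maximal.

\emph{Step 1: $X_c$ is self-contained.}
Normalize $c$ so that $c(X)=[0,1]$. Put $c_j:=c(a_j)$ and $m_j:=\min\{c_j,1-c_j\}$. Every point of $X_c$ lies on a segment $x(\tau)$ with $c(p)=0$ and $c(q)=1$. Along it, $\sum_jc_j\lambda_j(x(\tau))=\tau$, so
\begin{equation}\label{eq:excess}
0\le f(\tau):=\sum_jm_j\lambda_j(x(\tau))\le\min\{\tau,1-\tau\}.
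\end{equation}
We must show that $f$ vanishes. For $\sigma\in[0,1]$, the vector with entries $\zeta_j=1-c_j+\sigma m_j$ lies in $[0,1]^v$ and satisfies $\zeta^\top\lambda(x(\tau))=1-\tau+\sigma f(\tau)$ for all $\tau$.

Suppose that $f(\tau)\ge2h>0$ and $\tau\le1/2$. Then $\tau':=1-\tau+h$ lies in $(\tau,1)$ by~\eqref{eq:excess}. If $f(\tau')<f(\tau)$, some $\sigma\in(0,1)$ satisfies $\sigma f(\tau')<h<\sigma f(\tau)$, and these two inequalities are exactly~\eqref{eq:flip}. Hence $f(\tau')\ge2h$, while $\tau'$ is closer to $\{0,1\}$ than $\tau$ by the amount $h$. The same conclusion holds for $\tau\ge1/2$ after exchanging $p$ with $q$ and $c$ with $1-c$. Repeating this step with the same $h$ contradicts~\eqref{eq:excess}.

\emph{Step 2: no self-contained $Y\ne X$ meets $\inte X$.}
Otherwise, take such a $Y$ that is minimal under inclusion. Its proper faces miss $\inte X$. The convex set $\aff Y\cap\inte X$ thus meets $Y$ but not its relative boundary, and is contained in $Y$. Taking closures gives $Y=\aff Y\cap X$, so $\dim Y<n$.

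Let $\pi$ be an affine map onto $\R^{n-\dim Y}$ with $\pi^{-1}(0)=\aff Y$. Then $K:=\pi(X)$ contains $0$ in its interior. We use the classical fact that this point lies on an affine diameter of $K$~\cite{Sol}, with the following short argument. Let $\alpha>0$ be maximal with $-\alpha K\subseteq K$. There is a $p\in K$ such that $-\alpha p$ is a boundary point of $K$, and hence maximizes some nonzero linear function $\psi$ over $K$. The inclusion $-\alpha K\subseteq K$ shows that $p$ minimizes $\psi$ over $K$.

For $c:=\psi\circ\pi$, the polytope $X_c$ contains preimages of $p$ and $-\alpha p$. It therefore meets $\pi^{-1}(0)\cap X=Y$. But $c$ vanishes on $Y$ and $\min_Xc<0<\max_Xc$, so $X_c$ and $Y$ share no vertex. This contradicts Step~1.

\emph{Step 3: conclusion.}
For a facet $\Phi$, let $c_\Phi$ be the affine function that vanishes on $\Phi$ and has maximum $1$ on $X$. The polytope $X_{c_\Phi}$ has dimension $n$ and thus equals $X$, by Steps 1 and 2. Hence $c_\Phi\in\{0,1\}$ at all vertices.

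Let $\Phi$ and $\Phi'$ be adjacent facets, and suppose that a vertex $a$ lies on neither. Then $c:=c_\Phi+c_{\Phi'}$ has minimum $0$ on $\Phi\cap\Phi'$ and maximum $2$ at $a$. Only $\Phi$ and $\Phi'$ contain the $(n-2)$-face $\Phi\cap\Phi'$, so $X_c$ lies in no facet. It therefore meets $\inte X$ and equals $X$. This is impossible, since $c=1$ at any vertex of $\Phi$ outside $\Phi'$.

Consequently, a vertex outside $\Phi$ satisfies $c_\Phi=1$, and $c_{\Phi'}=0$ for all adjacent $\Phi'$. Because $\Phi$ is bounded, these equations have at most one solution. So every facet misses exactly one vertex. As every vertex is missed by some facet, the vertices are affinely independent.\qed

\begin{theorem}\label{thm:simplex}
Let $X\subseteq\R^n$ be an $n$-dimensional polytope.

$(i)$ If $X$ is a simplex, then barycentric interpolation of the vertex inputs settles for every system for which $X$ is strictly RCI.

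$(ii)$ If $X$ is not a simplex, there is a system~\eqref{eq:sys} for which $X$ is strictly RCI and every memoryless law on $X$ has a two-cycle. In this system $\mathcal X=X$, and $\mathcal U$ and $\mathcal W$ are polytopes with nonempty interiors.
\end{theorem}
\noindent\textit{Proof}:
$(i)$ For constant $\theta$, the closed-loop map is affine. By~\eqref{eq:strict}, its linear part $M$ satisfies $M(X-X)+2\delta\B\subseteq X-X$. It is therefore a contraction in the norm with unit ball $X-X$.

$(ii)$ We assume $0\in\inte X$, since a translation of $X$ can be absorbed by translating $\mathcal U$ and $\mathcal W$ in the system below. Choose $R\in\R^{v\times n}$ with $GR=\I$ and $\one^\top R=0$. Put $b_j:=e_j-Ra_j$ and $\mathcal U_0:=\convh\{b_1,\dots,b_v\}$. All $u\in\mathcal U_0$ satisfy $Gu=0$ and $\one^\top u=1$. Let $\mathcal Z(\alpha)$ be the polytope of matrices whose columns lie in $\alpha X$. For $\varepsilon\in(0,1/2)$, consider
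\[
x^+=Z(Rx+u)+w,\qquad Z\in\mathcal Z(1-\varepsilon),\quad w\in\tfrac\varepsilon2X,\quad u\in\mathcal U_0+[-\varepsilon^2,\varepsilon^2]^v .
\]
This has the form~\eqref{eq:sys} with $(A,B)=(ZR,Z)$. The input $b_j$ sends $a_j$ to $Ze_j+w\in(1-\varepsilon/2)X$, so $X$ is strictly RCI.

Suppose that for every $\varepsilon$ there is a memoryless law $\mu_\varepsilon$ without two-cycles. With $\kappa:=1-2\varepsilon$, define
\[
\lambda^\varepsilon(x):=\kappa Rx+\mu_\varepsilon(\kappa x),\qquad x\in X .
\]
These maps are uniformly bounded and satisfy
\begin{equation}\label{eq:almost}
G\lambda^\varepsilon(x)=\kappa x+O(\varepsilon^2),\qquad\one^\top\lambda^\varepsilon(x)=1+O(\varepsilon^2).
\end{equation}
By Tychonoff's theorem, they have a cluster point $\lambda$ in the topology of pointwise convergence as $\varepsilon\to0$. Thus, on any finite subset of $X$, we have $\lambda^\varepsilon\to\lambda$ along some sequence $\varepsilon\to0$. It follows that $G\lambda(x)=x$ and $\one^\top\lambda(x)=1$. Invariance of $X$ under $\mu_\varepsilon$ gives $Z\lambda(x)\in X$ for all $Z\in\mathcal Z(1)$. If column $j$ of $Z$ is $a_2$ and the others are $a_1$, this reads $a_1+\lambda_j(x)(a_2-a_1)\in X$, which forces $\lambda_j(x)\ge0$. So $\lambda$ is a barycentric rule, and Lemma~\ref{lem:flip} provides a flip~\eqref{eq:flip}.

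Let $g>\tau'$ and $g'<\tau$ be the two left-hand sides in~\eqref{eq:flip}. The affine function that sends $g$ to $\tau'$ and $g'$ to $\tau$ has slope in $(0,1)$ and a fixed point in $(g',g)$. It thus maps $[0,1]$ into $(0,1)$. Applying it to the entries of $\zeta$ gives $\hat\zeta\in(0,1)^v$ with
\begin{equation}\label{eq:exact}
\hat\zeta^\top\lambda(x(\tau))=\tau',\qquad\hat\zeta^\top\lambda(x(\tau'))=\tau .
\end{equation}
The two weight vectors are distinct elements of $\Sigma$, hence linearly independent. Take a sequence $\varepsilon\to0$ along which $\lambda^\varepsilon\to\lambda$ at $x(\tau)$ and $x(\tau')$. For small $\varepsilon$ in this sequence,~\eqref{eq:exact} with $\lambda^\varepsilon$ in place of $\lambda$ still has a solution $\zeta^\varepsilon\in(0,1)^v$. By~\eqref{eq:almost}, the matrix $Z$ with columns $\kappa x(\zeta_j^\varepsilon)$ satisfies
\[
Z\lambda^\varepsilon(x(\tau))=\kappa x(\tau')+O(\varepsilon^2),\qquad Z\lambda^\varepsilon(x(\tau'))=\kappa x(\tau)+O(\varepsilon^2).
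\]
Since the limit vectors are independent, a change of $Z$ of order $\varepsilon^2$ removes both error terms. For small $\varepsilon$, the columns remain in $\kappa X+\varepsilon X=(1-\varepsilon)X$. With this $Z$ and $w=0$, the states $\kappa x(\tau)$ and $\kappa x(\tau')$ form a two-cycle of $\mu_\varepsilon$, a contradiction.\qed

\begin{remark}
For the system in $(ii)$, Problem~\eqref{eq:mpc} is feasible on all of $X$ whenever the template contains $X$ and $\delta\ge0$ is small. No choice of horizon, costs, or state-dependent weights then makes the controller settle.
\end{remark}

\subsection{The critical contraction factor}
The systems above may have very small margins. We now determine how much contraction is needed in the symmetric case. Let $X$ be $n$-dimensional with vertices $\pm a_1,\dots,\pm a_k$. Write $G:=[a_1\ \cdots\ a_k]$ and $\norm{x}_X:=\min\{\norm{\phi}_1\mid G\phi=x\}$, and define
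\begin{equation}\label{eq:Lambda}
\Lambda(X):=\min_{L\in\R^{k\times n}}\ \max_{x\in X}\norm{Lx}_1\quad\text{s.t.}\quad GL=\I .
\end{equation}
This is the projection constant~\cite{Gr} of the dual norm. Indeed, $G^\top$ embeds the dual space isometrically in $\ell_\infty^k$, and the projections onto its image are the matrices $G^\top L^\top$ with $GL=\I$.

We call a system \emph{symmetric} if $\mathcal U=-\mathcal U$ and $\mathcal W=-\mathcal W$. For $\beta\in(0,1)$, the polytope $X\subseteq\mathcal X$ is \emph{$\beta$-contractive} for such a system if there are $b_j\in\mathcal U$ with $Aa_j+Bb_j+w\in\beta X$ for all $j$ and all $(A,B,w)\in\Theta$.

\begin{theorem}\label{thm:threshold}
Let $X$ be as above and $\beta\in(0,1)$.

$(i)$ If $\beta<1/\Lambda(X)$, every symmetric system for which $X$ is $\beta$-contractive has a memoryless law on $X$ that settles and satisfies $\mu(0)=0$.

$(ii)$ If $\beta>1/\Lambda(X)$, there is a symmetric system for which $X$ is $\beta$-contractive and every memoryless law on $X$ with $\mu(0)=0$ has a two-cycle.
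\end{theorem}
\noindent\textit{Proof}:
$(i)$ Let $L$ solve~\eqref{eq:Lambda}. Put $\phi(x):=Lx$ on $\beta X$, and elsewhere let $\phi(x)$ be a solution of $G\phi=x$ of least $\ell_1$-norm. Then $\norm{\phi(x)}_1\le1$ on $X$. By symmetry and convexity, $\mu(x):=\sum_j\phi_j(x)b_j$ lies in $\mathcal U$ and sends $X$ into $\beta X$. Since $0\in\mathcal W$, we have $\norm{Aa_j+Bb_j}_X\le\beta$. On $\beta X$, the closed-loop map therefore has Lipschitz constant at most $\beta\Lambda(X)<1$.

$(ii)$ Fix $\alpha\in(1/\Lambda(X),\beta)$. Let $GR=\I$, and let the columns of $H$ be a basis of the kernel of $G$. Consider
\begin{equation}\label{eq:symsys}
x^+=Z(Rx+Hu)+w,\qquad Z\in\mathcal Z(\alpha)\subseteq\R^{n\times k},\quad\mathcal W=(\beta-\alpha)X .
\end{equation}
Define $b_j$ by $Ra_j+Hb_j=e_j$, and let $\mathcal U$ be a symmetric polytope containing these inputs. Then $X$ is $\beta$-contractive.

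Let $\mu$ be any map on $\Omega:=\frac12\mathcal W$ with $\mu(0)=0$, and put $\phi(x):=Rx+H\mu(x)$. We claim that some distinct $p,q\in\Omega$ satisfy
\begin{equation}\label{eq:pair}
\alpha\norm{\phi(p)-\phi(q)}_1\ge\norm{p-q}_X,\qquad\alpha\norm{\phi(p)}_1\le\norm{p}_X .
\end{equation}
If $\alpha\norm{\phi(q)}_1>\norm{q}_X$ for some $q\in\Omega$, take $p=0$. Otherwise, the second inequality holds for every $p\in\Omega$. If the first one failed for all pairs, $\phi$ would be Lipschitz with constant $1/\alpha$. By Rademacher's theorem, it would have a derivative $L$ at some interior point. Since $G\phi(x)=x$, this $L$ would be feasible in~\eqref{eq:Lambda} with value at most $1/\alpha<\Lambda(X)$, which is impossible. This proves the claim. The passage from Lipschitz to linear right inverses is familiar from Banach space theory~\cite{GK}.

For $\sigma=\pm1$, define
\[
Z_\sigma:=\sigma\,\frac{(p-q)\,\sign(\phi(p)-\phi(q))^\top}{\norm{\phi(p)-\phi(q)}_1}.
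\]
By~\eqref{eq:pair}, $Z_\sigma\in\mathcal Z(\alpha)$ and $Z_\sigma\phi(p)\in\Omega$. Moreover, $Z_\sigma(\phi(p)-\phi(q))=\sigma(p-q)$. For $Z=Z_{-1}$ and $w=q-Z_{-1}\phi(p)\in\mathcal W$, the closed loop thus exchanges $p$ and $q$.\qed

\medskip
If $w=0$ in~\eqref{eq:symsys}, the law built from least $\ell_1$-norm representations gives $\norm{x^+}_X\le\alpha\norm{x}_X$ for every $Z$. The cycles are therefore not caused by a lack of robust stabilizability. The same construction also limits what memory can achieve.

\begin{corollary}\label{cor:nonunique}
Let $\alpha>1/\Lambda(X)$, and control~\eqref{eq:symsys} by $\chi^+=\Psi(\chi,x)$, $u=\mu(\chi,x)$, where the controller state $\chi$ ranges over an arbitrary set. Suppose that the closed loop has an equilibrium for every constant $\theta$, and one with $x=0$ and $u=0$ when $w=0$. Then, for some constant $\theta$, it has two equilibria with different plant states.
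\end{corollary}
\noindent\textit{Proof}:
For $p\in\mathcal W$, the choice $Z=0$, $w=p$ yields a controller state $\chi_p$ with $\Psi(\chi_p,p)=\chi_p$. Choose $\chi_0$ with $\mu(\chi_0,0)=0$, and apply~\eqref{eq:pair} to the map $p\mapsto\mu(\chi_p,p)$. For $Z=Z_{+1}$ and $w=p-Z_{+1}\phi(p)\in\mathcal W$, both $(\chi_p,p)$ and $(\chi_q,q)$ are equilibria.\qed

\section{Interpolation with Memory}\label{sec:memory}
Corollary~\ref{cor:nonunique} suggests that the steady state should be allowed to depend on the past. We therefore prescribe no limit, and instead retain as much as possible of an earlier decision.

\subsection{Anchored interpolation}
Fix an integer $T\ge1$. The main case is $T=1$, while larger values handle periodic uncertainty. Given points $a_j$ and inputs $b_j$, the \emph{anchored law} applies $u_t=\sum_j\lambda_{t,j}b_j$, where $(\lambda_t,s_t)$ is any solution of the linear program
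\begin{equation}\label{eq:anchor}
\min_{\lambda\in\Sigma,\ s\in[0,1]}\ s\quad\text{s.t.}\quad\sum_{j=1}^v\lambda_ja_j=x_t,\qquad\lambda\ge(1-s)\lambda_{t-T}.
\end{equation}
For $t<T$, any weights representing $x_t$ may be used. The program is feasible whenever $x_t\in\convh\{a_1,\dots,a_v\}$, because $s=1$ is allowed.

Put $\Gamma:=\diam\mathcal X$ and $\varrho:=1-\delta/\Gamma$. We use the following observation twice. If $p\in\mathcal X$ and $q+\delta\B\subseteq\mathcal X$, then
\begin{equation}\label{eq:extend}
q=(1-\vartheta)p+\vartheta q'\quad\text{for some }q'\in q+\delta\B\text{ and }\vartheta\in[0,\varrho].
\end{equation}
For $q\ne p$, obtain $q'$ by prolonging the segment from $p$ to $q$ by the length $\delta$, so that $\vartheta=1-\delta/\norm{q'-p}$. For $q=p$, take $\vartheta=0$.

\begin{theorem}\label{thm:anchor}
Let $X=\convh\{a_1,\dots,a_v\}$ be strictly RCI with margin $\delta$, and let $x_0\in X$. For any sequence $\theta_t\in\Theta$, define
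\[
\omega_t:=\max_j\norm{(A_t-A_{t-T})a_j+(B_t-B_{t-T})b_j+w_t-w_{t-T}} .
\]
The anchored law keeps $x_t\in X$ and $u_t\in\mathcal U$, and for all $t\ge T$,
\begin{gather}
\norm{x_t-x_{t-T}}\le\Gamma s_t,\qquad\norm{u_t-u_{t-T}}\le\diam(\mathcal U)\,s_t,\label{eq:incr}\\
s_{t+1}\le\varrho\,s_t+\omega_t/\delta .\label{eq:descent}
\end{gather}
If $\theta_t$ is eventually $T$-periodic, then $(x_t,u_t)$ approaches a $T$-periodic trajectory with error $O(\varrho^t)$. In particular, the law with $T=1$ settles.
\end{theorem}
\noindent\textit{Proof}:
Let $Z_t$ have columns $A_ta_j+B_tb_j+w_t$, so that $x_{t+1}=Z_t\lambda_t$. By~\eqref{eq:strict}, $Z_t\nu+\delta\B\subseteq X$ for all $\nu\in\Sigma$. This proves invariance, and $u_t\in\mathcal U$ follows from convexity. The constraints of~\eqref{eq:anchor} give
\[
\lambda_t=(1-s_t)\lambda_{t-T}+s_t\nu\quad\text{for some }\nu\in\Sigma,
\]
which implies~\eqref{eq:incr}. Put $p:=x_{t+1-T}=Z_{t-T}\lambda_{t-T}$ and $q:=Z_{t-T}\nu$. Then
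\begin{equation}\label{eq:velocity}
x_{t+1}-p=s_t(q-p)+(Z_t-Z_{t-T})\lambda_t,
\end{equation}
and the last term has norm at most $\omega_t$.

Let $g$ be the Minkowski functional of $X-p$. At time $t+1$, a value $s\in[0,1]$ is feasible in~\eqref{eq:anchor} exactly when $x_{t+1}\in(1-s)p+sX$. Hence $s_{t+1}=g(x_{t+1}-p)$. Since $p+\delta\B\subseteq X$, we have $g\le\norm{\cdot}/\delta$. Since $q+\delta\B\subseteq X$,~\eqref{eq:extend} gives $g(q-p)\le\varrho$. Applying the sublinear function $g$ to~\eqref{eq:velocity} proves~\eqref{eq:descent}.

If $\omega_t$ eventually vanishes, then $s_t=O(\varrho^t)$. Summing~\eqref{eq:incr} along each residue class modulo $T$ proves the last claims.\qed

\subsection{Closed-loop control law}
We now combine~\eqref{eq:mpc} with~\eqref{eq:anchor}. At each time, we solve~\eqref{eq:mpc} and use $a_j=V_jy^0$ and $b_j=b_j^0$ from its minimizer. The stored weights remain meaningful when the tube moves, because the template labels the vertices once and for all.

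\begin{theorem}\label{thm:mpc}
Let Assumption~\ref{ass} hold and let~\eqref{eq:mpc} be feasible at $x_0$. For any sequence $\theta_t\in\Theta$, the following statements hold.

$(i)$ Problems~\eqref{eq:mpc} and~\eqref{eq:anchor} remain feasible, and $x_t\in\mathcal X$ and $u_t\in\mathcal U$, for every sequence of references.

$(ii)$ If the reference is eventually equal to $r$, then $(y^0,b^0)=(y^{\rm o},b^{\rm o})$ from some finite time $t_1$ on. Moreover,~\eqref{eq:incr} and~\eqref{eq:descent} hold for $t\ge t_1+T$.

$(iii)$ If, in addition, $\theta_t$ is eventually $T$-periodic, then $(x_t,u_t,z_t)$ converges exponentially to a $T$-periodic trajectory. For $T=1$, this is a steady state of the true plant.
\end{theorem}
\noindent\textit{Proof}:
$(i)$ We recall the shifting argument of~\cite{Track}, which does not depend on the weights. Consider the minimizer at time $t$. Any input of the form~\eqref{eq:interp} lies in $\mathcal U$ and gives
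\begin{equation}\label{eq:next}
x_{t+1}+\delta\B\subseteq X(y^1)\subseteq\mathcal X .
\end{equation}
Drop the first stage, keep $(y^{\rm s},b^{\rm s})$, and append $\gamma(y^N,b^N)+(1-\gamma)(y^{\rm s},b^{\rm s})$. The new terminal constraint is a convex combination of the last two constraints in~\eqref{eq:mpc}. This candidate is thus feasible for every state in $X(y^1)$ and every reference. For an unchanged reference, its cost is at most $\mathcal C^*(x_t,r)$, since $Q+\gamma^2P\preceq P$.

$(ii)$ The function $\mathcal L(x):=\mathcal C^*(x,r)-\mathcal C_{\rm o}(r)$ is convex and nonnegative. It vanishes on $X(y^{\rm o})$, where the unique minimizer of~\eqref{eq:mpc} is the constant tube $(y^{\rm o},b^{\rm o})$. Once the reference is constant, part $(i)$ gives $\mathcal L\le\mathcal L(x_t)$ on $x_{t+1}+\delta\B$. Applying~\eqref{eq:extend} with $p\in X(y^{\rm o})$ and $q=x_{t+1}$ yields
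\[
\mathcal L(x_{t+1})\le\varrho\,\mathcal L(x_t).
\]
Hence $\mathcal L(x_t)\to0$. Strong convexity of $\ell$ implies $y^{\rm s}\to y^{\rm o}$, and $Q,P\succ0$ then implies $y^1\to y^{\rm o}$. By~\eqref{eq:next}, $F_lx_{t+1}\le y_l^1-\delta\norm{F_l}\le y^{\rm o}_l$ for all $l$ and all large $t$. From then on the minimizer is constant, and Theorem~\ref{thm:anchor} applies to $X(y^{\rm o})$. Its proof does not require the points $a_j$ to be distinct. This also proves $(iii)$.\qed

\subsection{Offset-free tracking}
The steady state in Theorem~\ref{thm:mpc} need not satisfy $z=r$. To enforce this, we append an integrator driven by an artificial reference $\hat r$,
\begin{equation}\label{eq:aug}
x^+=Ax+Bu+w,\qquad\xi^+=\xi+Cx+Du-\hat r .
\end{equation}
This is again a system of the form~\eqref{eq:sys}, with state $(x,\xi)$ and input $(u,\hat r)$. We restrict $\xi$ and $\hat r$ to polytopes chosen by the designer. The true reference still enters only through the cost, so changing it cannot destroy feasibility.

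\begin{corollary}\label{cor:offset}
Apply the controller of Theorem~\ref{thm:mpc}, under its hypotheses and with $T=1$, to~\eqref{eq:aug}. Suppose that the reference is eventually $r$, and that all vertex inputs of the optimal RCI set for $r$ satisfy $\hat r_j=r$. Then, with $\Gamma$, $\delta$ and $\omega_t$ referring to~\eqref{eq:aug},
\[
\limsup_{t\to\infty}\norm{z_t-r}\le(\Gamma/\delta)^2\limsup_{t\to\infty}\omega_t .
\]
If $\theta_t$ is eventually constant, then $z_t\to r$ exponentially.
\end{corollary}
\noindent\textit{Proof}:
For $t\ge t_1$, we have $z_t-r=\xi_{t+1}-\xi_t$, whose norm is at most $\Gamma s_{t+1}$. Now use~\eqref{eq:descent} and $1-\varrho=\delta/\Gamma$.\qed

\medskip
The asymptotic error is thus bounded by a multiple of the rate of change of the uncertainty. The hypothesis on $\hat r_j$ can be enforced by an exact penalty. Suppose that the constraints are polytopic and that some feasible point of~\eqref{eq:target} has $\hat r_j=r$ for all $j$. Take $\ell=\ell_0+\kappa\sum_j\norm{\hat r_j-r}_1$ with a strongly convex quadratic $\ell_0$. The quadratic program with cost $\ell_0$ and the additional equations $\hat r_j=r$ has a multiplier for these equations, and any $\kappa$ exceeding its maximum norm suffices.

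It remains to see when a suitable template exists. The following condition involves only the original system. For a scalar output, it requires one RCI polytope whose outputs lie below $r$ and another whose outputs lie above $r$. The proof adapts Blackwell's approachability strategy~\cite{Bl}.

\begin{proposition}\label{prop:exist}
Let $X^1,\dots,X^m$ be strictly RCI for~\eqref{eq:sys}, with vertices $a_j^i$ and vertex inputs $b_j^i$. Suppose that for every unit vector $c$ there is an $i$ such that
\[
\max_j\ c^\top(Ca_j^i+Db_j^i-r)<0 .
\]
Then, for sufficiently wide bounds on $\xi$, System~\eqref{eq:aug} with $\hat r=r$ has a strictly RCI polytope that contains every $X^i\times\{0\}$.
\end{proposition}
\noindent\textit{Proof}:
Let $\delta$ be a common margin. Put $\mathcal G^i:=\convh_j\{(a_j^i,b_j^i)\}$, $\mathcal G:=\convh\bigcup_i\mathcal G^i$ and $Y:=\convh\bigcup_iX^i$. By compactness, there is an $\eta>0$ such that each unit vector $c$ admits an $i$ with $c^\top(z-r)\le-2\eta$ on $\mathcal G^i$. Let $M\ge2\eta$ bound $\norm{z-r}$ on $\mathcal G$. We allow extra disturbances of norm at most $\delta/2$ on $x^+$ and at most $\eta$ on $\xi^+$, and construct a strategy that keeps the state bounded. We use the cancellation rule that $x+\varepsilon\B\subseteq K+\varepsilon\B$ implies $x\in K$ for compact convex $K$.

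Choose $\vartheta\in(0,1)$ with $(1-\vartheta)\diam Y\le\delta/2$. Divide time into blocks of length $J$, where $J\eta\ge1+2M/(1-\vartheta)$. At the start of a block, with $x\in Y$, pick a unit vector $c$ with $c^\top\xi=\norm{\xi}$ and a corresponding index $i$. At step $k$ of the block, we maintain
\[
x\in Y_k:=\vartheta^kY+(1-\vartheta^k)X^i\subseteq Y
\]
by choosing $u$ with $(x,u)\in\vartheta^k\mathcal G+(1-\vartheta^k)\mathcal G^i$. Indeed, every disturbed successor satisfies $x^++\frac\delta2\B\subseteq Y_k\subseteq Y_{k+1}+\frac\delta2\B$, so $x^+\in Y_{k+1}$.

At step $k$ we have $c^\top(z-r)\le-2\eta+2M\vartheta^k$. Hence the value $\xi'$ at the end of the block satisfies $c^\top(\xi'-\xi)\le-1$, and
\[
\norm{\xi'}^2\le\norm{\xi}^2-2\norm{\xi}+J^2(M+\eta)^2 .
\]
The set $\Omega\subseteq Y\times\R^{n_z}$ of all states reachable from $Y\times\{0\}$ under this strategy, where $n_z$ is the output dimension, is therefore bounded.

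Put $\varepsilon:=\min\{\delta/2,\eta\}$. Each point of $\Omega$ has an input in $\mathcal U$ for which the $\varepsilon$-ball around every successor under~\eqref{eq:aug} lies in $\Omega$. Let $K$ be the convex hull of a finite $\varepsilon/2$-net in $\Omega$ that includes the vertices of $Y\times\{0\}$. Then $\Omega\subseteq K+\frac\varepsilon2\B$, and cancellation shows that $K$ is strictly RCI with margin $\varepsilon/2$.\qed

\medskip
Any template containing $K$ can then be used with a small $\delta$, for instance the one formed by its translates and nonnegative multiples. The proposition gives no useful bound on the size of this template.

\section{Examples}\label{sec:example}
All quantities in this section are computed in closed form.

\subsection{Thresholds of common templates}
Let $X$ be a regular $2k$-gon or a cube, with vertices of unit length. Averaging a solution of~\eqref{eq:Lambda} over the symmetry group preserves feasibility and does not increase the cost. Row $j$ of the average is fixed by all symmetries that fix $a_j$, so it is a multiple of $a_j^\top$. Transitivity on the vertices and $GL=\I$ then give $L=\frac nkG^\top$, and hence $\Lambda(X)=\frac nk\sum_{j=1}^k|a_j^\top a_1|$; compare~\cite{Gr}. The thresholds of Theorem~\ref{thm:threshold} are as follows.
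\[
\begin{array}{c|cccc}
X&\text{hexagon}&\text{dodecagon}&\text{$4$-cube}&\text{$n$-cube},\ n\to\infty\\ \hline
1/\Lambda(X)&3/4&3(2-\sqrt3)\approx0.80&2/3&\sim\sqrt{\pi/(2n)}
\end{array}
\]
They are unchanged by invertible linear maps. The third entry thus applies to the centered parallelotopes of the lane-change template in~\cite{Track}, although it describes the worst system for that shape and not the vehicle model. Since every $n$-dimensional space has projection constant at most $\sqrt n$~\cite{KS}, the order $n^{-1/2}$ is the smallest possible.

\subsection{A limit cycle of minimum-norm interpolation}
Let $a_1=(1,0)$, $a_{2,3}=(-1/2,\pm\sqrt3/2)$, and let $X$ be the hexagon with vertices $\pm a_j$. Consider~\eqref{eq:symsys} with
\[
R=\tfrac23G^\top,\quad H=\one,\quad\alpha=0.9,\quad\mathcal W=0.05X,\quad\mathcal X=2X,\quad\mathcal U=[-1,1].
\]
We use the template with the six facet normals of $X$ and its full configuration cone. We set $\delta=\sqrt3/40$, so that $X(d)=0.1X$. Finally, let $r=0$ and $\ell=\sum_{j=1}^6(\norm{V_jy}^2+b_j^2)$. The other parameters are arbitrary subject to Assumption~\ref{ass}.

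Problem~\eqref{eq:target} is invariant under rotation of $x$ by $2\pi/3$ and under $(x,u)\mapsto(-x,-u)$. Its unique solution is therefore a hexagon $\eta X$ with inputs $\pm\bar b$ at $\pm\eta a_j$. The invariance constraint reads
\[
0.9\left(|2\eta/3+\bar b|+2|\bar b-\eta/3|\right)+0.1\le\eta .
\]
The bracket is at least $\eta$ and at least $4\eta/3-\bar b$. This forces $\eta\ge1$ and $\bar b\ge1/3$. These values are feasible, so $X(y^{\rm o})=X$ with vertex inputs $\pm1/3$. For states in $X$, the optimal tube is constant.

At $x=(\tau,0)$ with $\tau\ge0$, the minimum-norm weight of a vertex $a$ is $\max\{0,c_0+c_1a^\top a_1\}$, where $c_0$ and $c_1$ are multipliers. The constant uncertainty $Z=0.9\,a_1[-1\ \ 1\ \ 1]$, $w=0$ keeps the state on the first axis, with $\tau^+=-1.2\tau+0.9u$. Solving for the multipliers gives
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
\tau&(c_0,c_1)&u&\tau^+\\ \hline
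{[0,1/2]}&(1/6,\ \tau/3)&0&-1.2\tau\\
{[1/2,5/7]}&(2-\tau,\ 5\tau-1)/9&(1-2\tau)/9&0.1-1.4\tau\\
{[5/7,1]}&(3-4\tau,\ 6\tau-4)&(4\tau-3)/3&-0.9
\end{array}
\]
and both $u$ and $\tau^+$ are odd in $\tau$. Every trajectory with $0<|\tau_0|\le1$ therefore reaches the cycle $\tau=\pm0.9$ in finitely many steps. Meanwhile, the Lyapunov function $\mathcal L$ is identically zero. As $\alpha>3/4$, the proof of Theorem~\ref{thm:threshold} shows that every other memoryless law with $\mu(0)=0$ also has a two-cycle, for some constant uncertainty.

For the anchored law with $T=1$ on the same plant, put $\sigma_t:=\sign(\tau_t-\tau_{t-1})$. Then $u_t=(1-s_t)u_{t-1}+s_t\sigma_t/3$ and $|\tau_t|\le0.9$ for $t\ge1$, and
\[
s_{t+1}=\frac{0.9+\sigma_t\tau_t}{1+\sigma_t\tau_t}\,s_t\le\frac{18}{19}\,s_t .
\]
The oscillation dies out, with the same tube and the same vertex inputs.

\subsection{Computational aspects}
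The margin changes only the vector $d$ in~\eqref{eq:mpc}, although it may shrink the feasible region. Anchored interpolation replaces a quadratic program in $v$ variables by a linear program in $v+1$ variables and stores $Tv$ numbers. Neither the number of plant vertices nor an estimate of the plant enters this program. Once the tube is constant and $x_{t-T}$ lies in its interior, the optimal value is given by the ratio test
\[
s_t=\max_l\ \frac{F_l(x_t-x_{t-T})}{y_l^{\rm o}-F_lx_{t-T}} .
\]

\section{Conclusions}\label{sec:concl}
Convergence of the tube does not imply convergence of the state, even for a constant plant without disturbances. Among strictly RCI polytopes, only simplices always admit a memoryless remedy, whereas one step of memory provides a remedy on all of them. The negative theorems concern worst-case systems with multiplicative uncertainty. They assert that cycles exist, not that these always attract. We have not determined whether memory is also needed for a known plant with only additive disturbances, and the effect of measurement noise on the anchored law remains to be studied.

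\end{document}
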